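# ON EMPIRICAL BAYES TWO-STAGE TESTS AND THE ZEROS OF THE SERIES FUNCTION

Claude

*Autonomous unpublished manuscript*

**Keywords and phrases:** Complex zeros, discrete exponential family, empirical Bayes, minimax regret, two-stage test, weighted linear error loss.

## Abstract

Can one learn whether a second observation is worth its cost from past cases on which only one was taken? We study this question for two-stage tests with linear loss in the family $a(z)\theta^z/A(\theta)$. The answer depends on the complex zeros of $A$. Suppose that $a$ is regularly varying with index greater than $-1$ and that $A$ vanishes somewhere in the open unit disc. Then the minimax regret based on $n$ first-stage observations is $n^{-\alpha+o(1)}$, where

$$\cos\pi\alpha=\max_{|\zeta|<1,\ A(\zeta)=0}\frac{1-|\zeta|}{|1-\zeta|}.$$

We find its exact order, including logarithmic factors, for every budget of adaptively chosen second-stage observations. Without zeros the exponent is $1/2$. A weight in the loss can restore the exponent $1/2$ only if it is a holomorphic multiple of $A$. For entire $A$, a single zero makes the rate slower than every power of $n$.

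## 1. Introduction

Empirical Bayes methods go back to Robbins (1956). One-stage tests with linear loss in a discrete exponential family were studied by Johns and Van Ryzin (1971) and Liang (1988). O'Bryan (1976) allowed varying sample sizes, and Karunamuni (1988) allowed sequential components. Liang (1998) constructed an empirical Bayes two-stage test and studied its regret at a fixed prior. His construction has two unusual features. It discards all past second-stage observations, and it multiplies the linear loss by the series function $A(\theta)$. With this weight, every quantity in the Bayes test has an unbiased estimator based on the first stage. We ask what happens without the weight, and what the discarded observations are then worth.

The nearest results concern linear functionals of a mixing distribution. Donoho and Liu (1991) and Polyanskiy and Wu (2021) express the minimax risk through a two-point modulus, which must then be evaluated in each model. The latter authors do so by complex analysis, up to logarithmic factors, for the Poisson extrapolation problem of Good and Toulmin (1956). Zhang (1995) and Roueff and Rydén (2005) use Fourier kernels and polynomials to estimate mixing densities in power series families. Ali (2026) balances geometric bias against factorial variance for a functional of Poisson mixtures, as we do in the entire case. Lin et al. (2026) ask how many additional Bernoulli trials per past case are needed to learn a fixed-sample decision. We use the two-point method and the linear estimators of this literature, together with the classical connection, due to Bernstein, between approximation and analytic continuation. To our knowledge, the role of the zeros of $A$ and the resulting minimax rates are new.

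Section 2 describes the component problem, and Section 3 constructs a test that needs no knowledge of the zeros. Section 4 gives upper and lower bounds, with the main results in Section 4.4. The analytic lemmas are proved in Section 5. Section 6 contains examples. In one of them, the zero-truncated negative binomial family, the exponent falls below $1/2$ exactly when the shape parameter exceeds 6.

## 2. Two-Stage Tests

### 2.1. The Component Problem

Given $\theta$, let $X$ and $Y$ be independent with probability function

$$f(z|\theta)=a(z)\beta(\theta)\theta^z,\quad z=0,1,\ldots,\qquad \frac1{\beta(\theta)}=A(\theta)=\sum_z a(z)\theta^z,$$

where all $a(z)>0$. The prior $G$ is an arbitrary distribution on $(0,b)$. We assume one of the following conditions.

**(F)** $a(z)=z^{r-1}L(z)$ for $z\ge1$, where $r>0$ and $L$ is slowly varying, and $b=1$.

**(E)** $\log(1/a(z))\sim\nu z\log z$ for some $\nu>0$, and $b<\infty$.

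Under (F), $(0,b)$ is the whole parameter space. Under (E), $A$ is entire. We put $a(u)=a(\lfloor u\rfloor)$ for real $u\ge0$ and $a(u)=0$ for $u<0$. Constants $C$ may change from line to line, but do not depend on $G$, the sample sizes or the running indices.

Under (F), the theorems of Potter and Karamata (Bingham, Goldie and Teugels, 1987, Sections 1.5 and 1.7) give, for each $\varepsilon>0$,

$$C^{-1}(x/y)^{r-1-\varepsilon}\le a(x)/a(y)\le C(x/y)^{r-1+\varepsilon},\qquad x\ge y\ge1,\tag{2.1}$$

$$\sum_{z\le M}a(z)\asymp A(1-1/M)\asymp Ma(M)\quad(M\ge1),\qquad \lim_{u\downarrow0}\frac{A(e^{-us})}{A(e^{-u})}=s^{-r}\quad(s>0).\tag{2.2}$$

Fix $\theta_0\in(0,b)$. The hypotheses are $H_0:\theta\ge\theta_0$ and $H_1:\theta<\theta_0$. Each observation costs $c>0$, and a wrong decision costs

$$l(\theta)=w(\theta)|\theta-\theta_0|.$$

The weight $w$ is positive and continuous on $[0,b)$, with $w\beta$ bounded. Ordinary linear loss has $w\equiv1$, and Liang's loss has $w=A$.

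A test is a triple $\delta=(d_1,d_2,\tau)$. Here $\tau(x)$ is the probability of stopping after $X=x$, and $d_1(x)$, $d_2(x,y)$ are the probabilities of *rejecting* $H_0$ at the two stages. For a finite signed measure $\sigma$, put

$$f_\sigma(x)=\int f(x|\theta)\,d\sigma,\qquad f_\sigma(x,y)=\int f(x|\theta)f(y|\theta)\,d\sigma.$$

Let $k_i(z)=\int w\beta^i\theta^z\,dG$ for $i=1,2$, and

$$\begin{aligned}W_1(x)&=a(x)[k_1(x+1)-\theta_0k_1(x)],\\ W_2(x,y)&=a(x)a(y)[k_2(x+y+1)-\theta_0k_2(x+y)].\end{aligned}\tag{2.3}$$

With $R_0=c+\int w(\theta)(\theta_0-\theta)_+\,dG$, the Bayes risk is

$$R(G,\delta)=R_0+\sum_x\Big\{\tau(x)d_1(x)W_1(x)+[1-\tau(x)]\Big[cf_G(x)+\sum_yd_2(x,y)W_2(x,y)\Big]\Big\}.\tag{2.4}$$

### 2.2. A Bayes Two-Stage Test

A Bayes test $\delta_G$ minimizes each summand in (2.4). For $w\equiv1$ it has the familiar monotone form (compare Sobel, 1953). To see this, let $\mu=E[\theta-\theta_0|X,Y]$. By the monotone likelihood ratio property, $\mu$ is a nondecreasing function of $X+Y$, and the law of $X+Y$ given $X=x$ is stochastically increasing in $x$. Continuing is strictly best exactly when

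$$E[\mu_+|X=x]>c\quad\text{and}\quad E[\mu_-|X=x]>c.$$

These inequalities define an interval. Thus $\delta_G$ can be taken in the class $\mathcal M$ of tests that continue on an interval and have $d_1=I\{x\le m_1\}$, $d_2=I\{x+y\le m_2\}$, where $-1\le m_i\le\infty$.

### 2.3. The Range of Sampling Costs

Throughout we assume that

$$c<c_w:=\sup_{\theta_0<u<b}\frac{l(0)l(u)}{l(0)+l(u)}\,[1-f(0|u)].\tag{2.5}$$

For $w\equiv1$ we have $c_w=\theta_0(1-\theta_0/b)(1-f_0)$, where $f_0=f(0|b-)$. In this case (2.5) excludes only costs at which no prior needs a second stage.

Indeed, a monotone second-stage rule that depends on $y$ rejects at $y=0$. Its rejection probability $p(\theta)$ therefore lies in $[f_0,1]$. Its gains over immediate acceptance and immediate rejection are the posterior means of $-(\theta-\theta_0)p$ and $(\theta-\theta_0)(1-p)$. Average these with weights $1-s$ and $s$, where $s=f_0+(1-f_0)\theta_0/b$. The result is the posterior mean of $(\theta-\theta_0)(s-p)$, and this function is at most $c_w$. So one of the two gains is at most $c_w$.

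## 3. Construction of an Empirical Bayes Two-Stage Test

### 3.1. Framework

Let $(X_j,Y_j,\theta_j)$, $j\le n$, be independent copies of $(X,Y,\theta)$. All the $X_j$ are observed. The statistician may also uncover at most $N\le n$ of the $Y_j$, which we call *retests*. Each index may be chosen at random, using everything seen so far. These data determine a test $\delta_n$ for a new, independent case. The minimax regret is

$$\mathcal R_w(n,N)=\inf\sup_G\{ER(G,\delta_n)-R(G,\delta_G)\},$$

where the infimum is over tests and retesting schemes. We omit the subscript when $w\equiv1$. Liang's framework is $N=0$.

### 3.2. Estimation of $k_1$ and $k_2$

Let $f_n$ be the empirical probability function of the $X_j$. For $w=A$ we use Liang's unbiased estimators

$$\hat k_1(z)=\frac1n\sum_j\frac{a(X_j-z)}{a(X_j)},\qquad \hat k_2(z)=\frac{f_n(z)}{a(z)}.\tag{3.1}$$

For $w\equiv1$, put $\hat k_1(z)=f_n(z)/a(z)$. To a power series $H(\theta)=\sum h_x\theta^x$ associate $g_H(x)=h_x/a(x)$, so that $E_\theta g_H(X)=\beta(\theta)H(\theta)$. We take

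$$\hat k_2(z)=\frac1n\sum_jg_{H_z}(X_j),\qquad\text{where } H_z\text{ approximates }\Phi_z(\theta)=\theta^z\beta(\theta).\tag{3.2}$$

The absolute bias is at most $\sup_{(0,b)}|H_z-\Phi_z|/a(0)$. The zeros of $A$ enter as poles of $\Phi_z$.

**Under (F).** Let $\vartheta(t)=\tanh^2(t/2)$. The odd function $\tanh(t/2)$ maps the strip $|\operatorname{Im}t|<\pi/2$ conformally onto the unit disc. Hence each even holomorphic function on this strip has the form $H\circ\vartheta$, with $H$ holomorphic in the disc. From $e^t=(1+\xi)/(1-\xi)$, where $\xi=\tanh(t/2)$, we obtain

$$|\operatorname{Im}t|=v(\vartheta(t)),\qquad v(\theta):=\arccos\frac{1-|\theta|}{|1-\theta|}.\tag{3.3}$$

For $\lambda\ge1$ define

$$F_{z,\lambda}(t)=\int_{-\infty}^{\infty}\Phi_z(\vartheta(u))\frac{\sin\lambda(t-u)\,\sin(t-u)}{\pi(t-u)^2}\,du,\qquad V(\lambda)=\frac{e^{\pi\lambda}}{\lambda a(\lambda)^2}.$$

The function $F_{z,\lambda}$ is even and entire, of exponential type at most $\lambda+1$. Let $\lambda_n$ be the least integer $\lambda\ge2$ with $V(\lambda)\ge n$. Then $V(\lambda_n)\asymp n$ and $\lambda_n\sim\pi^{-1}\log n$. Define $H_z$ by $H_z\circ\vartheta=F_{z,\lambda_n}$.

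**Under (E).** If $A$ has no zero, take $H_z=\Phi_z$. Otherwise let $\vartheta_b(t)=b\sin^2(t/2)$ and $D_n=\log n/(\nu\log\log n)$. Fix $\varepsilon\in(0,1)$, and truncate the cosine series of $\Phi_z\circ\vartheta_b$ at order $D=\lfloor(1-\varepsilon)D_n\rfloor$. The result is $H_z\circ\vartheta_b$ for a polynomial $H_z$ of degree at most $D$.

### 3.3. The Proposed Test

Let $K=\lceil\log^2n\rceil$. Let $\mathcal D_K$ be the class of tests that stop and accept when $x>K$, and accept at the second stage when $x+y>K$. Substitute $\hat k_1,\hat k_2$ in (2.3) to obtain $\hat W_1,\hat W_2$. The test $\delta_n^*$ minimizes over $\mathcal D_K$ the sum in (2.4), with $W_1,W_2,f_G$ replaced by $\hat W_1,\hat W_2,f_n$.

## 4. Asymptotic Optimality

### 4.1. The Relevant Zeros

Under (F), a zero always means a zero in the open unit disc. If $A$ has zeros, put

$$\alpha=\pi^{-1}\min_{A(\zeta)=0}v(\zeta).$$

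By Lemma 5.1 the minimum is attained, at finitely many zeros. Since $A>0$ on $[0,1)$, we have $0<\alpha<1/2$. Let $m$ be the largest multiplicity among the minimizing zeros, and put

$$B(\lambda)=\lambda^{m-1}e^{-\pi\alpha\lambda},\qquad \rho_n=\frac{(\log n)^{m-1}}{\{n\,(\log n)\,a(\log n)^2\}^{\alpha}}.\tag{4.1}$$

Then $B(\lambda_n)\asymp\rho_n$. Using Lemma 5.1 again, fix $v'\in(\pi\alpha,\pi/2)$ such that all other zeros have $v(\zeta)>v'$. If there are no zeros, put $B\equiv0$ and let $v'\in(0,\pi/2)$ be arbitrary.

Under (E), if $A$ has zeros, put

$$\gamma=\min_{A(\zeta)=0}\operatorname{arccosh}\frac{|\zeta|+|\zeta-b|}{b}>0.\tag{4.2}$$

Since $|\vartheta_b(t)|+|\vartheta_b(t)-b|=b\cosh(\operatorname{Im}t)$, this is the distance from the real axis to the nearest pole of $\beta\circ\vartheta_b$.

### 4.2. Upper Bounds for the Regret

**Proposition 4.1.** Uniformly in $G$, the regret of $\delta_n^*$ is at most

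(a) $CB(\lambda_n)+n^{-v'/\pi+o(1)}$, under (F) with $w\equiv1$;

(b) $n^{-1/2+o(1)}$, under (F) with $w=A$;

(c) $Cn^{-1/2}$, under (E) with $w\equiv1$, if $A$ has no zero;

(d) $\exp\{-(1-\varepsilon)(\gamma+o(1))D_n\}$, under (E) with $w\equiv1$, if $A$ has a zero.

**Proof:** Modify $\delta_G$ so that it stops and accepts wherever $\mathcal D_K$ requires this. The sampling cost does not increase. The rejection probability can only decrease, and it changes only when $X+Y>K$. For fixed $u\in(\theta_0,b)$, the risk therefore rises by at most

$$\sup_{\theta\le\theta_0}l(\theta)P_\theta(X+Y>K)\le C(\theta_0/u)^K\le C/n.$$

Let $\bar a(z)$ be the coefficients of $(1+\theta)A(\theta)^2$. The test $\delta_n^*$ minimizes the estimated risk over $\mathcal D_K$. By (2.3) and (2.4), its regret is at most

$$\frac Cn+C\sum_{z\le K+1}E\Big\{|f_n(z)-f_G(z)|+[a(z)+a(z-1)]\,|\hat k_1(z)-k_1(z)|+\bar a(z)|\hat k_2(z)-k_2(z)|\Big\}.$$

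Under (F), $a$, $1/a$ and $\bar a$ grow at most polynomially. For $w\equiv1$ the first two terms in braces contribute $O(Kn^{-1/2})$, and Lemma 5.3 gives (a). By (2.1), both estimators in (3.1) are averages of terms bounded by a polynomial in $z$. This gives (b).

Under (E), $f_G(z)\le a(z)b^z/a(0)$. The first two terms then contribute at most

$$Cn^{-1/2}\sum_z[a(z)+a(z-1)]\{b^z/a(z)\}^{1/2},$$

and this series converges. Lemma 5.6 gives (c) and (d). □

**Proposition 4.2.** Under (F), $\mathcal R(n,N)\le CN^{-1/2}$ for $1\le N\le n$.

**Proof:** Retest the first $N$ cases. Let $\delta\in\mathcal M$ have continuation interval $J$, and let $S$ be the set of pairs $(x,y)$ that lead to rejection at either stage. Then

$$R(G,\delta)-R_0=E\Big[\frac{a(X-1)}{a(X)}I_S(X-1,Y)-\theta_0I_S(X,Y)+cI_J(X)\Big].$$

The ratio is bounded, and each $S$ is a Boolean combination of four half-planes. So each of the three terms ranges over a bounded VC class. For such a class, the expected supremum of the difference between sample and population means is $O(N^{-1/2})$, uniformly in the distribution (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Now minimize the sample mean over $\mathcal M$, which contains $\delta_G$. □

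### 4.3. A Lower Bound for the Regret

Put

$$\phi(\theta)=c+a(0)(\theta-\theta_0)w(\theta)\beta(\theta),\qquad \psi(\theta)=f(0|\theta)\phi(\theta).$$

Then $\int\psi\,dG=cf_G(0)+W_2(0,0)$.

**Proposition 4.3.** Let $\Pi$ be a prior and $\sigma$ a signed measure with $|\sigma|\le\Pi$. Put

$$\chi^2=\sum_x\frac{f_\sigma(x)^2}{f_\Pi(x)},\qquad \Delta=\sup_{x,y}\frac{|f_\sigma(x,y)|}{f_\Pi(x,y)}\le1.$$

Then, with $C$ independent of $\Pi$ and $\sigma$,

$$\mathcal R_w(n,N)\ge C^{-1}\Big|\int\psi\,d\sigma\Big|\,(1+n\chi^2+N\Delta^2)^{-1/2}.$$

In particular, $\mathcal R_w(n,N)\ge C^{-1}n^{-1/2}$.

**Proof:** We first find a prior under which stopping and continuing tie at $x=0$. Choose $u$ at which the expression in (2.5) exceeds $c$. Consider the law on $\{0,u\}$ whose posterior given $X=0$ is $(p,1-p)$. For this law $W_2(0,1)>0$, and

$$\frac{W_1(0)}{f_G(0)}=-pl(0)+(1-p)l(u),\qquad \frac{\int\psi\,dG}{f_G(0)}=c-pl(0)+(1-p)l(u)f(0|u).$$

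For $p$ slightly below $l(u)/[l(0)+l(u)]$, the first quantity is positive and the second is negative. Moving the atom at $0$ slightly to the right gives a prior $G'$ with the same three signs. For the point mass $G''$ at $u$, all three quantities are positive.

The integrands defining these quantities are bounded. Hence there is $\varepsilon\in(0,1)$, independent of $\Pi$, such that for some $s\in[0,1]$ the prior

$$G_0=(1-\varepsilon)[sG'+(1-s)G'']+\varepsilon\Pi$$

satisfies $\int\psi\,dG_0=0$ and $\min\{f_{G_0}(0),W_1(0),W_2(0,1)\}\ge\varepsilon$. It then has $W_2(0,0)\le-c\varepsilon$.

Let $\bar\sigma$ be the total signed mass of $\sigma$, and set

$$G_\pm=G_0\pm\eta(\sigma-\bar\sigma G_0),\qquad \eta=\eta_0(1+n\chi^2+N\Delta^2)^{-1/2}.$$

We have $|G_\pm-G_0|\le2\eta\varepsilon^{-1}G_0$. So for a small fixed $\eta_0\le\varepsilon/4$, both $G_\pm$ are priors with $W_1(0)>0$, $W_2(0,1)>0$ and $W_2(0,0)<0$. The inequality $(\theta-\theta_0)\theta^y\ge\theta_0^{y-1}(\theta-\theta_0)\theta$ gives $W_2(0,y)>0$ for all $y\ge1$.

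Thus the best value of the summand $x=0$ in (2.4) is $0$ if one stops and $\pm\eta\int\psi\,d\sigma$ if one continues. Let $P_\pm$ and $P_0$ be the laws of the past data under $G_\pm$ and $G_0$. Regarding $\tau(0)$ as a test between $P_+$ and $P_-$, we see that the two regrets sum to at least

$$\eta\Big|\int\psi\,d\sigma\Big|\,[1-\mathrm{TV}(P_+,P_-)].$$

It remains to bound the total variation. The chi-square divergence of $f_{G_\pm}(x)$ from $f_{G_0}(x)$ is at most $\eta^2\chi^2/\varepsilon$. Summing over $y$ and then over $x$ gives $|f_\sigma(x)|\le\Delta f_\Pi(x)$ and $|\bar\sigma|\le\Delta$. Therefore both $f_{G_\pm}(x)/f_{G_0}(x)$ and $f_{G_\pm}(x,y)/f_{G_0}(x,y)$ are within $2\eta\Delta/\varepsilon\le1/2$ of $1$. The likelihood ratio of $Y$ given $X=x$ is then within $8\eta\Delta/\varepsilon$ of $1$, *for every* $x$. For any retesting scheme, the chain rule gives

$$\mathrm{KL}(P_\pm\|P_0)\le n\eta^2\chi^2/\varepsilon+64N\eta^2\Delta^2/\varepsilon^2\le64\eta_0^2/\varepsilon^2.$$

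For small $\eta_0$, Pinsker's inequality yields $\mathrm{TV}(P_+,P_-)\le1/2$. The last assertion follows by taking $\sigma=\Pi=G''$. □

Under (F) we apply this bound to an oscillating measure. Let $Z=\int A(\vartheta(t))e^{-t^2}dt$, which is finite by (2.2). Let $\Lambda$ be the image under $\vartheta$ of $Z^{-1}A(\vartheta(t))e^{-t^2}dt$, and let $U_\lambda$ be uniform on $(1-1/\lambda,1)$. For $\lambda\ge2$ take

$$\Pi=\tfrac13(\Lambda+U_1+U_\lambda),\qquad \sigma=\text{the image under }\vartheta\text{ of }\frac{A(\vartheta(t))e^{-t^2}\cos\lambda t}{3Z}\,dt.\tag{4.3}$$

Then $|\sigma|\le\Pi$, and

$$\int\psi\,d\sigma=\frac{a(0)}{3Z}T(\lambda),\qquad T(\lambda):=\int_{-\infty}^\infty\phi(\vartheta(t))e^{-t^2+i\lambda t}\,dt.\tag{4.4}$$

### 4.4. Rates of Convergence

We now state the main result.

**Theorem 4.1.** Assume (F), $w\equiv1$ and $0<c<\theta_0(1-\theta_0)$. The following hold as $n\to\infty$, uniformly in $0\le N\le n$.

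(a) If $A$ has a zero in the open unit disc, then, with $\rho_n$ as in (4.1) and $0^{-1/2}=\infty$,

$$\mathcal R(n,N)\asymp\min\{\rho_n,\ N^{-1/2}\}.$$

(b) Otherwise $\mathcal R(n,N)=n^{-1/2+o(1)}$.

**Proof:** Since $A(1-)=\infty$, the condition on $c$ is (2.5). The upper bound in (a) follows from Propositions 4.1(a) and 4.2, because $v'>\pi\alpha$.

For the lower bound, Lemma 5.5 supplies $\lambda=\lambda_n+O(1)$ with $|T(\lambda)|\ge\rho_n/C$. For this $\lambda$, Lemma 5.4 gives $n\chi^2\le C$ and $\Delta\le C\rho_n$. Proposition 4.3 yields

$$\mathcal R(n,N)\ge C^{-1}\rho_n(1+N\rho_n^2)^{-1/2}.$$

For (b), let $v'\uparrow\pi/2$ in Proposition 4.1(a), and use the last assertion of Proposition 4.3. □

In case (a), therefore, $n$ first-stage observations are worth about $\rho_n^{-2}=n^{2\alpha+o(1)}$ complete pairs. Fewer retests than this do not improve the order of the regret, however they are chosen.

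**Theorem 4.2.** Assume (F) and (2.5). If $\mathcal R_w(n,0)=O(n^{-p})$ for some $p\in(0,1/2]$, then $w/A$ extends holomorphically to $\{|\theta|<1:v(\theta)<\pi p\}$. In particular, $\mathcal R_w(n,0)=n^{-1/2+o(1)}$ requires that $w=hA$ with $h$ holomorphic in the unit disc. Liang's choice $h\equiv1$ attains this rate.

**Proof:** Apply Proposition 4.3 to (4.3), with $n=\lceil V(\lambda)\rceil$ and $N=0$. By Lemma 5.4(a),

$$|T(\lambda)|\le CV(\lambda)^{-p}=e^{-\pi p\lambda+o(\lambda)}\qquad(\lambda\to\infty).$$

The function $T$ is the Fourier transform of a continuous, integrable, even function. By Fourier inversion, $\phi\circ\vartheta$ has an even holomorphic extension to $|\operatorname{Im}t|<\pi p$. By (3.3), $\phi$ extends to the stated region. Since $\phi(\theta_0)=c$, so does

$$w\beta=\frac{\phi-c}{a(0)(\theta-\theta_0)}.$$

Letting $p\uparrow1/2$ gives the second assertion. The last follows from Propositions 4.1(b) and 4.3. □

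**Theorem 4.3.** Assume (E), $w\equiv1$ and (2.5). If $A$ has no complex zero, then $\mathcal R(n,0)\asymp n^{-1/2}$. Otherwise, with $\gamma$ as in (4.2),

$$\mathcal R(n,0)=\exp\Big\{-\Big(\frac\gamma\nu+o(1)\Big)\frac{\log n}{\log\log n}\Big\}.$$

Among families with $\nu>1/2$, only the Poisson family has a polynomial rate.

**Proof:** The zero-free case follows from Propositions 4.1(c) and 4.3. When there are zeros, letting $\varepsilon\downarrow0$ in Proposition 4.1(d) gives the upper bound.

For the lower bound, let $\Pi$ be the image under $\vartheta_b$ of the probability density proportional to $A(\vartheta_b(t))$ on $(-\pi,\pi)$. Obtain $\sigma$ by inserting the factor $\cos Dt$, where $D=(1+\varepsilon)D_n+O(1)$ is an integer. Since $\vartheta_b^x$ is a trigonometric polynomial of degree $x$, we have $f_\sigma(x)=0$ for $x<D$. Hence, for large $n$,

$$\chi^2\le\sum_{x\ge D}f_\Pi(x)\le C\sum_{x\ge D}a(x)b^x\le1/n.$$

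The integral $\int\psi\,d\sigma$ is a fixed positive multiple of

$$T_b(D)=\int_{-\pi}^{\pi}\phi(\vartheta_b(t))e^{iDt}dt.$$

By Lemma 5.5 we can choose $D$ so that $|T_b(D)|\ge e^{-\gamma D}/C$. Apply Proposition 4.3 and let $\varepsilon\downarrow0$.

Finally, $A$ has order $1/\nu$. If it is zero-free, Hadamard's theorem gives $A=e^P$ for a polynomial $P$ of degree $1/\nu$. When $\nu>1/2$, $P$ is linear and the family is Poisson. □

We do not determine the factor $n^{o(1)}$ in Theorem 4.1(b), or the effect of retests under (E).

## 5. Lemmas

Condition (F) is assumed in Lemmas 5.1–5.4.

**Lemma 5.1.** For $v_0<\pi/2$, the region $\Omega=\{|\theta|<1:v(\theta)\le v_0\}$ contains finitely many zeros of $A$, and $\beta(\theta)\to0$ as $\theta\to1$ in $\Omega$.

**Proof:** We have $|A(e^{-us})|\le A(e^{-u\operatorname{Re}s})$. So the functions $A(e^{-us})/A(e^{-u})$ are locally bounded in $\operatorname{Re}s>0$ as $u\downarrow0$. By (2.2) and Vitali's theorem, they converge there locally uniformly to $s^{-r}$.

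A point of $\Omega$ near $1$ has the form $\theta=e^{-us}$ with $u$ small, $|s|=1$ and $\operatorname{Re}s\ge\frac12\cos v_0$. Thus $|A(\theta)|\sim A(e^{-u})\to\infty$. The part of $\Omega$ outside an open neighborhood of $1$ is a compact subset of the disc. □

It follows that $\beta\circ\vartheta$ has finitely many poles in $|\operatorname{Im}t|\le v'$ and is bounded there away from them. If there are poles, they lie on $\operatorname{Im}t=\pm\pi\alpha$. Their largest order on each line is $m$, since $\vartheta$ is even and $\vartheta'$ vanishes in the strip only at $0$.

**Lemma 5.2.** Let $F=H\circ\vartheta$ be even and entire, with $|F(t)|\le e^{\lambda|\operatorname{Im}t|}$ for some $\lambda\ge1$. Then $\sup_\theta E_\theta|g_H(X)|^2\le CV(\lambda)$.

**Proof:** Since $A(\theta)\ge\theta^x\sum_{z\le x}a(z)$, (2.2) gives $f(x|\theta)\le C/(x+1)$. It therefore suffices to bound

$$\sum_x\frac{|h_x|^2}{(x+1)a(x)^2}.\tag{5.1}$$

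Cauchy's estimate on $|\theta|=1/2$ gives $|h_x|\le2^xe^{\lambda\arccos(1/3)}$. As $\frac14\log2+\arccos\frac13<\frac\pi2$, the terms with $x\le\lambda/4$ contribute $O(V(\lambda))$.

Cauchy's estimate on circles of radius $1/\lambda$ gives $|F'(t)|\le e\lambda e^{\lambda|\operatorname{Im}t|}$. Also $|\vartheta'|=|\vartheta|^{1/2}|1-\vartheta|$ and $v\le\pi/2-\cos v$. Thus, for $M\ge2$ and $\theta=(1-1/M)e^{i\omega}$ with $|\omega|\le\pi$,

$$|H'(\theta)|^2\le\frac{C\lambda^2e^{\pi\lambda}}{|1-\theta|^2}\exp\Big\{-\frac{2\lambda}{M|1-\theta|}\Big\}.$$

With $u=1/M+|\omega|$ we have $u/C\le|1-\theta|\le u$. Moreover,

$$\int_0^\infty u^{-2}e^{-2\lambda/(Mu)}du=\frac M{2\lambda}.$$

Hence $\int|H'|^2d\omega\le C\lambda Me^{\pi\lambda}$, and Parseval's identity gives

$$\sum_{M/2\le x\le M}|h_x|^2\le C\lambda e^{\pi\lambda}/M.$$

This block contributes at most $C\lambda e^{\pi\lambda}[Ma(M)]^{-2}$ to (5.1). For $M\ge\lambda/4$, (2.1) bounds this by $CV(\lambda)(\lambda/M)^r$. Sum over dyadic $M\ge\max(2,\lambda/4)$. □

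**Lemma 5.3.** For $w\equiv1$ there is $\kappa\in(0,1)$ such that

$$\sup_GE|\hat k_2(z)-k_2(z)|\le CB_z(\lambda_n),\qquad B_z(\lambda):=\kappa^zB(\lambda)+e^{-v'\lambda}.$$

**Proof:** Fix a real $s$ and put $\Gamma(u)=\Phi_z(\vartheta(s+u))u^{-2}\sin u$. Then $F_{z,\lambda}(s)=\pi^{-1}\int\Gamma(u)\sin\lambda u\,du$. Move the path slightly below the real axis and write

$$F_{z,\lambda}(s)=\frac1{2\pi i}\int\Gamma(u)e^{i\lambda u}du-\frac1{2\pi i}\int\Gamma(u)e^{-i\lambda u}du.$$

Shift the first path to $\operatorname{Im}u=v'$ and the second to $\operatorname{Im}u=-v'$. The residue at $0$ is $\Phi_z(\vartheta(s))$. The new line integrals are $O(e^{-v'\lambda})$, uniformly in $s$ and $z$.

Surround each of the other poles by a circle of radius $\eta/\lambda$, with $\eta$ small and fixed. On these circles $|\vartheta|\le\kappa<1$ and $|\beta\circ\vartheta|\le C\lambda^m$, while the relevant exponential is $O(e^{-\pi\alpha\lambda})$. So these residues are $O(\kappa^zB(\lambda))$. We conclude that

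$$\sup_{s\in\mathbb R}|F_{z,\lambda}(s)-\Phi_z(\vartheta(s))|\le CB_z(\lambda),\tag{5.2}$$

which bounds the bias.

For the variance, put $F_{z,0}=0$. For each integer $j\ge1$, the difference $F_{z,j}-F_{z,j-1}$ has exponential type at most $j+1$. By (5.2) and the bound $0\le\Phi_z\le1/a(0)$ on $[0,1)$, its modulus on the real axis is at most $CB_z(j)$. By the Phragmén–Lindelöf principle (Boas, 1954, Theorem 6.2.4), its modulus is at most $CB_z(j)e^{(j+1)|\operatorname{Im}t|}$ everywhere. Lemma 5.2 and Minkowski's inequality give

$$\{Eg_{H_z}(X)^2\}^{1/2}\le C\sum_{j=1}^{\lambda_n}B_z(j)V(j+1)^{1/2}\le CB_z(\lambda_n)V(\lambda_n)^{1/2}.$$

The last step holds because $\pi\alpha$ and $v'$ are less than $\pi/2$, so that the terms eventually grow geometrically, uniformly in $z$. Now use $V(\lambda_n)\asymp n$. □

**Lemma 5.4.** For the measures in (4.3):

(a) $\chi^2\le C/V(\lambda)$;

(b) if $A$ has a zero, then $\Delta\le CB(\lambda)$.

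**Proof:** (a) We have $f_\sigma(x)=a(x)I_x/(3Z)$, where $I_x=\int\vartheta(t)^xe^{-t^2+i\lambda t}dt$. Put $M=\max(x,\lambda)$. By (2.2), the mass of $U_\lambda$ on $(1-1/M,\,1-1/(2M))$ gives

$$f_\Pi(x)\ge\frac{a(x)\lambda}{CM^2a(M)},\qquad\text{so}\qquad\frac{f_\sigma(x)^2}{f_\Pi(x)}\le CI_x^2\,\frac{a(x)a(M)M^2}{\lambda}.\tag{5.3}$$

The function $\vartheta$ is holomorphic and bounded by some $C_0>1$ on $|\operatorname{Im}t|\le2$. Shifting the path to $\operatorname{Im}t=2$ gives $|I_x|\le CC_0^xe^{-2\lambda}$. Since $2>\pi/2$, the terms with $x\le\eta\lambda$ contribute $O(1/V(\lambda))$ to $\chi^2$ for a small fixed $\eta>0$.

For the other terms, shift the path to $t=s+i\pi/2$. There $\vartheta(t)=e^{i\omega}$, where $\cot(\omega/2)=\sinh s$ and $0<\omega<2\pi$. Thus

$$I_x=e^{-\pi\lambda/2}\int_0^{2\pi}e^{ix\omega}J(\omega)\,d\omega,\qquad J(\omega)=\tfrac12\cosh s\,\exp\{-(s+i\pi/2)^2+i\lambda s\}.$$

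Since $d/d\omega=-\frac12\cosh s\,d/ds$, every derivative $J^{(q)}$ vanishes at both endpoints and is $O(\lambda^q)$. Parseval's identity gives

$$\sum_x(x/\lambda)^{2q}I_x^2\le C_qe^{-\pi\lambda}.$$

For $x>\eta\lambda$ and a large fixed $q$, (2.1) bounds the last member of (5.3) by $C\lambda a(\lambda)^2(x/\lambda)^{2q}I_x^2$. Summation proves (a).

(b) With $z=x+y$,

$$f_\sigma(x,y)=\frac{a(x)a(y)}{3Z}\int\Phi_z(\vartheta(t))e^{-t^2+i\lambda t}dt.$$

Shift the path to $t=s+iv'$. As in Lemma 5.3, the residues are $O(\kappa^zB(\lambda))$. On the new path, (3.3) gives

$$1-|\vartheta|=|1-\vartheta|\cos v'\ge e^{-|s|}\cos v'.$$

Hence $|\vartheta|^z\le C_q(z+1)^{-q}e^{q|s|}$ for every $q>0$. Since $v'>\pi\alpha$, it follows that

$$|f_\sigma(x,y)|\le C_q\,a(x)a(y)(z+1)^{-q}B(\lambda).$$

By (2.2), $\beta(\theta)\ge(1-\theta)^{r+1}/C$. The component $U_1$ of $\Pi$ therefore gives $f_\Pi(x,y)\ge a(x)a(y)(z+1)^{-2r-3}/C$. Take $q=2r+3$. □

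**Lemma 5.5.** Suppose that $w\equiv1$ and that $A$ has a zero. There is $\ell$ such that every interval of length $\ell$ sufficiently far to the right contains

(a) under (F), a point $\lambda$ with $|T(\lambda)|\ge B(\lambda)/C$;

(b) under (E), an integer $D$ with $|T_b(D)|\ge e^{-\gamma D}/C$.

**Proof:** Since $A(\theta_0)>0$, the functions $\phi$ and $\beta$ have the same poles, with the same orders. Shifting the path in (4.4) to $\operatorname{Im}t=v'$ gives

$$T(\lambda)=B(\lambda)\Big[\sum_jc_je^{is_j\lambda}+o(1)\Big].$$

The sum is over the poles $s_j+i\pi\alpha$ of order exactly $m$. It is nonempty, the $s_j$ are distinct, and each $c_j\ne0$. Its mean squared modulus over any interval of length $\ell$ is $\sum|c_j|^2+O(1/\ell)$, uniformly in the position of the interval. This proves (a).

For (b), shift a full period just above $\operatorname{Im}t=\gamma$. The vertical sides cancel. We obtain the same expansion with the factor $D^{m'-1}e^{-\gamma D}$, where $m'\ge1$ is the largest order of a pole on that line. The $s_j$ are now distinct modulo $2\pi$, so we may average over $\ell$ consecutive integers. □

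**Lemma 5.6.** Assume (E) and $w\equiv1$. Uniformly in $G$, the sum $\sum_z\bar a(z)E|\hat k_2(z)-k_2(z)|$ is $O(n^{-1/2})$ if $A$ has no zero. Otherwise it is at most $\exp\{-(1-\varepsilon)(\gamma+o(1))D_n\}$.

**Proof:** For any $H$,

$$Eg_H(X)^2\le C\sum_xh_x^2b^x/a(x).\tag{5.4}$$

The Taylor coefficients of an entire function of order $1/\nu$ are $O(\exp\{-\frac34\nu j\log j\})$ (Boas, 1954, Theorem 2.2.2). In particular this holds for $\bar a(j)$.

Suppose that $A$ has no zero. Then $A=e^P$ for a polynomial $P$, so the same bound holds for the coefficients of $\beta=e^{-P}$. By (E) and the inequality $(z+j)\log(z+j)\le z\log z+j\log j+(z+j)\log2$,

$$b^{z+j}/a(z+j)\le C\exp\{\tfrac54\nu(z\log z+j\log j)\}.$$

So (5.4) gives $Eg_{\Phi_z}(X)^2\le C\exp\{\frac54\nu z\log z\}$. The estimator is unbiased and $\frac58<\frac34$, so the first assertion follows.

Now suppose that $A$ has a zero, and fix $\gamma'\in(0,\gamma)$. On $|\operatorname{Im}t|\le\gamma'$ the function $\Phi_z\circ\vartheta_b$ is holomorphic and $O(C_0^z)$ for some $C_0$. Its $j$th Fourier coefficient is therefore $O(C_0^ze^{-\gamma'j})$, and the bias is $O(C_0^ze^{-\gamma'D})$.

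As a polynomial in $\theta=\vartheta_b(t)$, $\cos jt$ has coefficients of modulus at most $C^j$. Thus (5.4) gives

$$Eg_{H_z}(X)^2\le C_0^{2z}\exp\{(\nu+o(1))D\log D\}=C_0^{2z}n^{1-\varepsilon+o(1)}.$$

Since $\sum\bar a(z)C_0^z<\infty$, the sum in the lemma is at most $Ce^{-\gamma'D}+n^{-\varepsilon/2+o(1)}$. Let $\gamma'\uparrow\gamma$. □

## 6. Examples

In these examples $w\equiv1$ and $c$ satisfies (2.5).

**Example 1.** *(The negative binomial distribution and its truncation.)* For the negative binomial family with shape $r>0$, $A(\theta)=(1-\theta)^{-r}$ has no zero, and the exponent is $1/2$. Now condition the count to be positive and subtract one. Then

$$a(z)=\binom{z+r}{z+1},\qquad A(\theta)=\frac{(1-\theta)^{-r}-1}{\theta}.$$

The zeros in the disc are $\zeta_j=1-e^{2\pi ij/r}$ for integers $j$ with $0<|j|<r/6$. They are simple, with $|1-\zeta_j|=1$ and $|\zeta_j|=2\sin(\pi|j|/r)$. For $r\le6$ the exponent remains $1/2$. For $r>6$, Theorem 4.1 gives

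$$\mathcal R(n,0)\asymp\{n(\log n)^{2r-1}\}^{-\alpha},\qquad \alpha=\frac1\pi\arccos\Big(1-2\sin\frac\pi r\Big).$$

For instance, $\alpha\approx0.375$ when $r=10$ and $\alpha\approx0.161$ when $r=50$.

**Example 2.** *(The zero-modified geometric distribution.)* Let $a(0)=1$ and $a(z)=1+1/u$ for $z\ge1$, where $0<u<1$. Then $A(\theta)=(1+\theta/u)/(1-\theta)$, and $\cos\pi\alpha=(1-u)/(1+u)$. So every exponent in $(0,1/2)$ occurs. For $a=(1,4,4,\ldots)$,

$$\mathcal R(n,N)\asymp\min\{(n\log n)^{-1/3},\ N^{-1/2}\}.$$

**Example 3.** *(The Poisson distribution and its truncation.)* For the Poisson family with priors on $(0,b)$, Theorem 4.3 gives $\mathcal R(n,0)\asymp n^{-1/2}$. For the zero-truncated family, $a(z)=1/(z+1)!$ and $A(\theta)=(e^\theta-1)/\theta$. The minimum in (4.2) is attained at $\pm2\pi i$, and

$$\log\mathcal R(n,0)\sim-\operatorname{arccosh}\Big(\frac{2\pi+\sqrt{b^2+4\pi^2}}{b}\Big)\frac{\log n}{\log\log n}.$$
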